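# The Cost of Local *l*-Diversity When the Population Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local $l$-diversity was proposed as a way to collect data on $k$ categories without the factor of $k$ that local differential privacy (LDP) puts in the variance. We study the requirement that, except with probability $\delta$, no report raises the posterior probability of any category above $1/l$, where the prior is the unknown population distribution. We assume random sampling and that no category has probability above $1/s$. For $s\ge 2l$, $k\ge 4s$ and $\delta\le 1/(nk)$, we determine the minimax squared error and $\ell_1$ risks, up to universal constants, for every sample size $n$ and every number $r$ of adaptive waves. One wave costs as much as LDP, in order of magnitude. For fixed $l$ and $s$, $k=\lceil n^a\rceil$ with $a>1$, and $\delta=1/(nk)$, the squared error is of order $(\log n/n)^{1-2^{-r}}$. So every wave improves the exponent, and $\log_2\log n+O(1)$ waves are necessary and sufficient for the best rate. For fixed integers $2\le l<s<k$ and $\delta\to0$ subexponentially, we find the exact asymptotic minimax constant. Two waves attain it, and it equals the variance formula of Nayak and Zhai with $k$ replaced by $s$. Up to logarithmic factors, the rates extend to a local form of $t$-closeness, which protects all properties of a respondent and needs no assumption on the population.

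**Key words and Phrases:** Adaptive survey; attribute disclosure; minimax risk; randomized response; unequal probability sampling.

## 1. Introduction

In a randomized response survey (Warner, 1965), each respondent masks a sensitive value before the collector sees it. Let the value $X$ lie in $\{1,\ldots,k\}$ and have unknown distribution $\pi$. A *design* is an array of transition probabilities $p(z|i)$ from categories to a finite set of reports. We write $p(z|\pi)=\sum_i\pi_ip(z|i)$. An intruder with prior $\alpha$ who sees the report $z$ has posterior

$$\mu_\alpha(i|z)=\frac{\alpha_i\,p(z|i)}{p(z|\alpha)}. \tag{1.1}$$

Local differential privacy controls (1.1) for all priors. At a fixed privacy level, the resulting squared error for estimating $\pi$ from a large sample is of order $k/n$. Nayak and Zhai (2019) regarded this price as prohibitive. They proposed that each respondent report the true category together with $l-1$ others chosen uniformly at random, which gives an error of about $l/n$. They argued that this *local $l$-diversity* mechanism balances privacy and utility better than LDP.

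Their mechanism gives each listed category posterior probability $1/l$ under a uniform prior. But the survey is run in order to learn $\pi$, so $\pi$ is a prior that the collector will eventually possess. Under that prior the protection can vanish. A design tailored to $\pi$ would restore it, but $\pi$ can be learned only from respondents who are owed the same protection. We ask what $l$-diversity costs when it must hold for the actual population and for every respondent, including the first.

We give three results.

1. Theorem 4.1 gives the minimax rates for every number of waves, under the restrictions on $s$, $k$ and $\delta$ stated above. A survey fixed in advance has no advantage in order over LDP. An adaptive survey can reduce the dependence of the squared error on $k$ to logarithmic factors.
2. Theorem 4.2 gives the exact asymptotic constant for fixed $k$. It does not depend on $k$, and it is attained by drawing lists with unequal probabilities.
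3. Theorem 4.3 extends the rates, up to logarithmic factors, to a criterion that protects all $2^k$ events for every population.

The lower bounds in Theorem 4.1 come from one observation. A report may point strongly to a category only after earlier waves have shown that category to be rare, and what those waves could show was limited by the same rule.

Section 2 reviews earlier work and defines the criterion. Section 3 examines fixed designs. Section 4 presents the adaptive methods and the theorems, and Section 5 discusses them. The longer proofs are in the appendix.

## 2. Privacy Criteria and Earlier Work

### 2.1. Prior-Free and Population-Based Criteria

The *parity* of a design is the largest ratio $p(z|i)/p(z|j)$, and $\epsilon$-LDP bounds it by $e^\epsilon$. Evfimievski et al. (2003) introduced parity bounds to prevent privacy breaches without knowing the population. Chai and Nayak (2018) showed that they are necessary when all priors must be covered. The estimation cost of LDP was determined by Duchi et al. (2018) and Ye and Barg (2018). At a fixed privacy level, choosing designs sequentially does not improve its order; see also Acharya et al. (2022).

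Machanavajjhala et al. (2007) introduced $l$-diversity for a curator who holds the true data. We use its frequency form, in which no value makes up more than $1/l$ of a group (Xiao and Tao, 2006). The $t$-closeness of Li et al. (2007) asks instead that each group resemble the population. Wang and Ding (2021) studied local designs that report a set containing the true value, together with population-dependent measures of their leakage.

The closest work on unknown priors is that of Diaz et al. (2020) and Grosse et al. (2025). They design mechanisms from an estimated distribution and obtain leakage guarantees that hold with high probability. Their estimate comes from a sample of true values. Here no true value is ever observed, and we seek the minimax cost of the whole survey.

Several of our tools are borrowed. The mechanism in Section 4.1 is a version of RAPPOR (Erlingsson et al., 2014) with a separate weight for each category. Chen et al. (2021) used preliminary frequency estimates to tune a second round under communication constraints. The thresholding and sparse alternatives follow Donoho and Johnstone (1994). Exponents involving $2^{-r}$, and change of measure across batches, appear in the batched bandit problem (Perchet et al., 2016; Gao et al., 2019).

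### 2.2. Diversity with Respect to the Population

Let $X_1,\ldots,X_n$ be independent with distribution $\pi$. An *$r$-wave survey* questions the respondents in at most $r$ consecutive groups. At the start of each wave, the collector uses the earlier reports to choose the size of the wave and a design $p_t$ for each respondent $t$ in it. Each respondent randomizes independently and gives one report $Z_t$. Taking $r=n$ allows every sequential survey.

Given all $n$ reports, the conditional distribution of $X_t$ is

$$\mu_t(i)=\frac{\pi_i\,p_t(Z_t|i)}{p_t(Z_t|\pi)}.$$

The mean of $\mu_t(i)$ is $\pi_i$, so a bound of $1/l$ is attainable only if no category is too common. For integers $s>l\ge2$, let

$$\Pi_s=\{\pi:\max_i\pi_i\le1/s\}.$$

**Definition 2.1.** *A design is $l$-diverse at $\pi$ if $\mu_\pi(i|z)\le1/l$ for all $i$ and all $z$ with $p(z|\pi)>0$. A survey is $(l,\delta)$-diverse on $\Pi_s$ if*

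$$P_\pi\Big(\max_{t,i}\mu_t(i)>1/l\Big)\le\delta\qquad\text{for all }\pi\in\Pi_s.$$

The first condition is ordinary $l$-diversity for the groups of population members who would give the same report. In the second, $\delta$ bounds the probability of even one breach in the entire survey.

We study the minimax risks

$$\mathcal M_2(r)=\inf\sup_{\pi\in\Pi_s}E_\pi\|\hat\pi-\pi\|_2^2,\qquad \mathcal M_1(r)=\inf\sup_{\pi\in\Pi_s}E_\pi\|\hat\pi-\pi\|_1 .$$

The infima are over all $(l,\delta)$-diverse $r$-wave surveys and all estimators.

We write $e_i$ for the point mass at $i$ and $u_S$ for the uniform distribution on a set $S$. The symbols $\lesssim$ and $\asymp$ hide positive universal constants unless we say otherwise.

## 3. Limitations of Fixed Designs

Suppose $\pi$ is uniform on $s$ of the $k$ categories and the uniform list mechanism is used. With probability at least $1-(l-1)(s-1)/(k-1)$, none of the added categories occurs in the population. The report then discloses $X$ to anyone who knows $\pi$. For $k=10{,}000$, $s=100$ and $l=5$, each respondent is exposed with probability above $0.96$.

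Any fixed design that avoids this failure is close to an LDP design.

**Proposition 3.1.** *Let $k\ge s$ and $\gamma=(s-1)/(l-1)$. A design with parity at most $\gamma$ is $l$-diverse at every $\pi\in\Pi_s$. Conversely, if a design is $l$-diverse at every $\pi\in\Pi_s$, then for each $z$ at most $s-2$ categories $j$ satisfy $p(z|j)<\gamma^{-1}\max_ip(z|i)$.*

*Proof.* Under the parity bound,

$$\mu_\pi(i|z)\le\frac{\gamma\pi_i}{\gamma\pi_i+1-\pi_i}\le\frac{\gamma}{\gamma+s-1}=\frac1l.$$

For the converse, suppose that $s-1$ categories satisfy the stated inequality. Let $\pi$ be uniform on these and a maximizing category $i$. Then $\mu_\pi(i|z)>1/(1+(s-1)/\gamma)=1/l$. □

Theorem 4.1 with $r=1$ will show that the exceptional entries do not change the order of the risk.

## 4. Adaptive Local *l*-Diversity Methods

### 4.1. A Weighted List Mechanism

Fix $\theta\in(0,1/4]$ and weights $v_1,\ldots,v_k\in(0,1]$. The respondent reports a set $S$ into which the categories enter independently. Category $i$ enters with odds $v_i+\theta$ if it is the true category, and with odds $v_i$ otherwise. For a distribution $p_0$ that does not depend on $i$,

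$$p(S|i)=p_0(S)\,\frac{1+v_i}{1+v_i+\theta}\Big(1+\frac{\theta}{v_i}1\{i\in S\}\Big).$$

The middle factor lies between $1/(1+\theta)$ and $1$. Hence every prior $\alpha$ satisfies

$$\mu_\alpha(i|S)\le(1+\theta)\,\alpha_i\Big(1+\frac{\theta}{v_i}1\{i\in S\}\Big). \tag{4.1}$$

Take $\theta=1/4$, and suppose that $\pi_i\le1/(2l)$ and $v_i\ge l\pi_i$ for all $i$. Then (4.1) is at most $15/(16l)$ when $\alpha=\pi$. So upper bounds on the $\pi_i$ are enough to ensure $l$-diversity. The protection also degrades gradually with background knowledge: an intruder whose prior satisfies $\alpha_i\le\beta\pi_i$ has posterior at most $\beta/l$ on category $i$.

Let $F_i$ be the fraction of lists in a wave that contain $i$. An unbiased estimator of $\pi_i$ is

$$\tilde\pi_i=\frac1{d_i}\Big(F_i-\frac{v_i}{1+v_i}\Big),\qquad d_i=\frac{\theta}{(1+v_i)(1+v_i+\theta)}\ge\frac\theta5. \tag{4.2}$$

Smaller weights give smaller variances. These give better upper bounds, which permit still smaller weights in the next wave. To describe the resulting survey, put

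$$L=\log\frac1\delta,\qquad\lambda=\min\Big\{1,\frac{lsL}{n}\Big\},\qquad\eta_j=\frac{\lambda^{1-2^{-j}}}{s}\quad(j\ge0). \tag{4.3}$$

Let $J$ be the least $j\ge1$ such that $j=r$ or $\eta_{j-1}\le2\lambda/s$. We use $J$ waves. Wave $j<J$ has $n_j=\lfloor n2^{j-J-1}\rfloor$ respondents, and wave $J$ has the rest. The first wave uses $v_i^{(0)}=l/s$. After wave $j<J$, we compute (4.2) from that wave and set

$$v_i^{(j)}=\min\Big\{\frac ls,\ l\big(\max(\tilde\pi_i,0)+w_i\big)\Big\},\qquad w_i=\frac{20}\theta\Bigg(\sqrt{\frac{v_i^{(j-1)}L}{n_j}}+\frac L{n_j}\Bigg). \tag{4.4}$$

### 4.2. Minimax Estimation

Define

$$\sigma^2=\frac{l\,\eta_{r-1}}{n}=\frac{l}{sn}\,\lambda^{1-2^{1-r}},\qquad H=\log(e+k\sigma).$$

**Theorem 4.1.** *Let $l\ge2$, $s\ge2l$, $k\ge4s$, $n\ge1$ and $r\ge1$ be integers, and let $0<\delta\le1/(nk)$. Then*

$$\mathcal M_2(r)\asymp\min\Big\{\frac1s,\ \frac ln+\min\big(k\sigma^2,\ \sigma\sqrt H\big)\Big\}, \tag{4.5}$$

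$$\mathcal M_1(r)\asymp\min\Big\{1,\ \sqrt{\frac{kl}n}+k\sigma\Big\}. \tag{4.6}$$

*The constants are universal. The survey of Section 4.1 with $\theta=1/4$ attains both rates. For each $\pi\in\Pi_s$, with probability at least $1-\delta$, every design that it uses is $l$-diverse at $\pi$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. Substitution gives the following consequences.

**Corollary 4.1.** *Fix $l\ge2$ and $s\ge2l$, and let $\delta=1/(nk)$.*

*(a) If $k=\lceil n^a\rceil$ for a fixed $a>1$, then for large $n$,*

$$\mathcal M_2(r)\asymp\Big(\frac{\log n}{n}\Big)^{1-2^{-r}},$$

*with constants depending only on $l,s,a$. In particular, $\mathcal M_2(r)/\mathcal M_2(n)$ stays bounded if and only if $r\ge\log_2\log n-O(1)$.*

*(b) For fixed $r$ and $k\to\infty$, the sample size needed for a fixed, sufficiently small $\ell_1$ risk is $k^{2^r/(2^r-1)}$, up to logarithmic factors.*

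Thus the required sample size is about $k^2$ with one wave, $k^{4/3}$ with two and $k^{8/7}$ with three.

A positive $\delta$ is essential. A survey that never breaches is $(l,\delta)$-diverse for every $\delta>0$, and $\lambda=1$ when $\delta$ is small enough. Such a survey therefore obeys the one-wave lower bounds, however many waves it uses.

### 4.3. Unequal Probability Lists and the Exact Constant

For the sharp constant we return to lists of exactly $l$ categories. Given $\pi\in\Pi_s$, there is a random set $T$ of exactly $s$ categories such that

$$P(i\in T)=s\pi_i,\qquad P(i,j\in T)\le s^2\pi_i\pi_j\quad(i\ne j). \tag{4.7}$$

Pivotal sampling has these properties (Deville and Tillé, 1998; Srinivasan, 2001). Let $S$ be a uniformly chosen $l$-subset of $T$, and let $X$ be uniform on $S$. Then $X$ has distribution $\pi$. The conditional law of $S$ given $X$ is a design on the support of $\pi$, and its posterior at $\pi$ is exactly $u_S$. For uniform $\pi$, taking $s=k$ recovers the design of Nayak and Zhai. Put

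$$V(s,l)=\frac{(s-1)(l-1)}{s-l}+1-\frac1s=\frac{l(s-1)^2}{s(s-l)}.$$

**Lemma 4.1.** *There is a vector function $g$ such that $E[g(S)\mid X=i]=e_i-\pi$ whenever $\pi_i>0$, and $E\|g(S)\|_2^2\le V(s,l)$.*

**Theorem 4.2.** *Fix integers $2\le l<s<k$. Suppose that $\delta_n\to0$ and $\log(1/\delta_n)=o(n)$. For every sequence $r_n\ge2$,*

$$\lim_{n\to\infty}n\,\mathcal M_2(r_n)=V(s,l).$$

Both statements are proved in Appendix C. The largest value of the risk in equation (4.4) of Nayak and Zhai is $V(k,l)$. Their formula therefore remains exactly right for the stronger guarantee, over all sequential surveys and all estimators, once $k$ is replaced by $s$.

In the example of Section 3, the uniform list has normalized risk about $5.00$ and exposes most respondents. The LDP design with the parity given by Proposition 3.1 protects them, but its minimax constant is about $4\gamma k/(\gamma-1)^2\approx1755$ (Ye and Barg, 2018). Two waves protect them at the limiting cost $V(100,5)\approx5.16$.

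This limit may require a very large sample. Under the assumptions of Theorem 4.1, $r\ge2$ waves give risk of order $l/n$ once $n\ge lsL(k/s)^{1/(1-2^{1-r})}$.

### 4.4. Protecting All Properties

Definition 2.1 protects single categories and assumes that $\pi\in\Pi_s$. The following local version of $t$-closeness has neither restriction.

**Definition 4.1.** *A survey is $(\rho,\delta)$-close if, for every probability vector $\pi$, the following holds with $P_\pi$-probability at least $1-\delta$: for all respondents $t$ and all $Q\subseteq\{1,\ldots,k\}$,*

$$|\mu_t(Q)-\pi(Q)|\le\rho.$$

On that event there is no $\rho_1$-to-$\rho_2$ breach, in the sense of Evfimievski et al. (2003) with the population as prior, for any property and any $\rho_2-\rho_1>\rho$.

**Theorem 4.3.** *Let $0<\rho\le1/4$, $k\ge16$ and $0<\delta\le1/(nk)$. Let $\varphi_2$ and $\varphi_1$ be the right sides of (4.5) and (4.6) at $l=2$, $s=4$. Among $(\rho,\delta)$-close $r$-wave surveys, the minimax squared error over all $\pi$ lies between $c\varphi_2$ and $C_\rho L^2\varphi_2$. The minimax $\ell_1$ risk lies between $c\varphi_1$ and $C_\rho L^2\varphi_1$. Here $c>0$ is universal and $C_\rho$ depends only on $\rho$.*

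The proof is in Appendix D.

## 5. Discussion

Whether local $l$-diversity improves on LDP depends on how the survey is run. If the designs are fixed in advance, protecting respondents in every population in $\Pi_s$ costs as much, in order, as a parity bound. If the designs may be revised, the small variance that Nayak and Zhai sought is attainable in large samples. Theorem 4.1 says how much of that gain each wave delivers.

These guarantees concern an intruder who knows the population and, through (4.1), one whose prior exceeds it by a bounded factor. They do not replace LDP against arbitrary background knowledge, and they assume one report per respondent. We have not determined the rates for $\delta>1/(nk)$ with growing $k$, or the exact logarithmic factors in Theorem 4.3.

## 6. Appendix

We use the following consequences of (4.3):

$$\frac\lambda s\le\eta_j\le\eta_{j-1},\qquad\eta_j^2=\frac\lambda s\,\eta_{j-1},\qquad\frac\lambda s\le\frac{lL}n,\qquad\eta_{r-1}\le\eta_{J-1}\le2\eta_{r-1}. \tag{6.1}$$

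The third is an equality when $\lambda<1$.

In Appendices A, B and D we have $k\ge16$ and $L\ge\log(nk)$, so $H\le2L$. If $J\ge2$, then $\eta_{J-2}>2\lambda/s$. In that case $\lambda<1$ and $2^J<4\log_2(1/\lambda)\le4\log_2(n/8)\le n$. In all cases $J\le2+\log_2\log_2(nk)$.

### A. Proof of the Upper Bounds in Theorem 4.1

We prove a statement that also serves for Theorem 4.3. In this part, constants may depend on $\theta$.

**Lemma 6.1.** *Let $s\ge l\ge2$ be real, let $k\ge16$ and $0<\delta\le1/(nk)$, and suppose that $\max_i\pi_i\le l/s$. In the survey of Section 4.1, with probability at least $1-\delta/2$, all weights used satisfy $v_i\ge\min(l/s,l\pi_i)$. Moreover, there are estimators satisfying, respectively,*

$$E_\pi\|\hat\pi-\pi\|_2^2\lesssim\frac ln+\min(k\sigma^2,\sigma\sqrt H),\qquad E_\pi\|\hat\pi-\pi\|_1\lesssim\sqrt{\frac{kl}n}+k\sigma .$$

*Proof.* We show by induction that, for a large constant $A$ and outside an event of probability at most $\delta/2$,

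$$\min(l/s,l\pi_i)\le v_i^{(j)}\le l\big(2\pi_i+A2^{J-j}\eta_j\big)\qquad\text{for all } i \text{ and } 0\le j<J. \tag{6.2}$$

This holds for $j=0$. Suppose it holds for $j-1$. Then $\pi_i\le v_i^{(j-1)}$, so a list in wave $j$ contains $i$ with probability at most $2v_i^{(j-1)}$. By Bernstein's inequality and (4.2), $|\tilde\pi_i-\pi_i|\le w_i$ except with conditional probability $2e^{-3L}\le\delta^2$. When this holds, the lower bound in (6.2) follows, and $v_i^{(j)}\le l(\pi_i+2w_i)$.

Write $D=20/\theta$ and $y=lL/n_j$. Since $n_j\ge n2^{j-J-2}$, we have $y\le2^{J-j+2}\lambda/s$. By the induction hypothesis and (6.1),

$$\begin{aligned}2w_i&\le\pi_i+(2D^2+2D)y+2D\sqrt{A2^{J-j+1}\eta_{j-1}y}\\&\le\pi_i+\big(8D^2+8D+2D\sqrt{8A}\big)2^{J-j}\eta_j .\end{aligned}$$

For large $A$ the bracket is at most $A$, which completes the induction. The total failure probability is at most $k(J-1)\delta^2\le\delta/2$.

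Condition on the first $J-1$ waves and suppose that (6.2) holds. The last wave has at least $n/2$ respondents, and its weights satisfy $v_i\lesssim l(\pi_i+\eta_{r-1})$. Its errors $\xi_i=\tilde\pi_i-\pi_i$ therefore satisfy

$$E\xi_i^2\lesssim l\pi_i/n+\sigma^2. \tag{6.3}$$

Summing gives the bound $l/n+k\sigma^2$. Summing square roots and applying the Cauchy–Schwarz inequality gives the $\ell_1$ bound.

It remains to obtain $l/n+\sigma\sqrt H$. The constant estimator $(1/k,\ldots,1/k)$ has squared error at most $\max_i\pi_i\le l/s$, so we may assume that $\sigma\sqrt H\le l/s$. Then $n\sigma\ge\sqrt H$. Indeed, if $\lambda=1$ then $n\sigma^2=l/s$, and if $\lambda<1$ then $n^2\sigma^2\ge l^2L\ge H$.

For a threshold $\kappa>0$, let $\hat\pi_i=(\tilde\pi_i-\kappa)_+$. Then

$$|\hat\pi_i-\pi_i|\le\min(\pi_i,2\kappa)+(|\xi_i|-\kappa)_+ .$$

The squares of the first terms sum to at most $2\kappa$. By (6.3), the expected squares of the second terms sum to $O(l/n)$ over the categories with $\pi_i>\eta_{r-1}$. For the other categories and $x\ge\sigma\sqrt H$, Bernstein's inequality gives a constant $c\in(0,1]$ such that

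$$P(|\xi_i|>x)\le2e^{-c\min(x^2/\sigma^2,\,nx)}\le2e^{-cx\sqrt H/\sigma}.$$

Take $\kappa=\sigma\sqrt H/c$ and integrate the tail. This gives $E(|\xi_i|-\kappa)_+^2\lesssim\sigma^2e^{-H}\le\sigma/k$, and the required bound follows.

Finally, replace each estimator by a nearest probability vector in the relevant norm. This at most doubles the error in that norm and makes the loss at most $2$. The event on which (6.2) fails then contributes at most $\delta\le1/n$. □

For Theorem 4.1, take $\theta=1/4$ and $\pi\in\Pi_s$. The weight bound becomes $v_i\ge l\pi_i$, so (4.1) gives $l$-diversity. The constant estimator supplies the bounds of order $1/s$ and $1$. □

### B. Proof of the Lower Bounds in Theorem 4.1

Fix an $(l,\delta)$-diverse $r$-wave survey. For $\pi_i>0$, define the likelihood ratio

$$R_t(i,\pi)=\frac{p_t(Z_t|i)}{p_t(Z_t|\pi)}.$$

Under $P_\pi$ it has conditional mean $1$ given the earlier reports. The main step is to bound this ratio even when $\pi_i$ is extremely small.

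**Lemma 6.2.** *There is a universal $n_0$ with the following property. If $nk\ge n_0$ and $\pi\in\Pi_{2s}$ has full support, then for each $i$,*

$$P_\pi\Big(\max_tR_t(i,\pi)>\frac{256}{l\,\eta_{r-1}}\Big)\le\frac18 .$$

*Proof.* Write $R_t=R_t(i,\pi)$. Let *stage* $j$ be wave $j$ for $j<J$, and let stage $J$ consist of all remaining waves. Call stage $j$ *simple* if $j<J$ or $J=r$, so that it is a single wave. If stage $J$ is not simple, then $\eta_{J-1}\le2\lambda/s$.

Put $a_j=\eta_{j-1}/128$ and $\gamma_j=2/(la_j)>1$. Let $P_j$ be the law of the survey under the population $(1-a_j)\pi+a_je_i$, which belongs to $\Pi_s$. Call a report in stage $j$ *large* if $R_t>\gamma_j$. Under that population, a large report gives category $i$ posterior probability at least

$$\frac{a_jR_t}{1-a_j+a_jR_t}>\frac2{l+2}\ge\frac1l .$$

Hence

$$P_j(\text{stage }j\text{ contains a large report})\le\delta. \tag{6.4}$$

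For $t$ in stage $j$, let $h_t$ be the conditional $P_j$-probability that report $t$ is large, given the earlier reports. Mixing $\pi$ with $e_i$ in proportion $a$ multiplies the probability of a report by $1+a(R_t-1)$. For a large report this factor increases with $a$. So $h_t$ also bounds the conditional probability of a large report under $P_\pi$, and under $P_{j'}$ for $j'\ge j$.

Let $\tau$ be the first $t$ such that either report $t$ is large, or the sum of $h_u$ over all $u\le t$ in the stage of $t$ exceeds $1$. Set $\tau=\infty$ if there is no such $t$. Every $\gamma_j$ is at most $256/(l\eta_{r-1})$, so it suffices to show that $P_\pi(\tau<\infty)\le1/8$. Fix $j$, and let $D_j$ be the event that $\tau$ lies in stage $j$.

*Step 1: the alternative $P_j$ has not yet been ruled out.* Let $x_u=a_j(R_u-1)\ge-1/2$. The likelihood ratio of $P_j$ to $P_\pi$ on the first $t$ reports is $\Lambda_t=\prod_{u\le t}(1+x_u)$. Since $x_u$ has conditional mean zero,

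$$E_\pi\Big[\frac1{1+x_u}\,\Big|\,\text{past}\Big]=1+\zeta_u,\qquad\zeta_u=E_\pi\Big[\frac{x_u^2}{1+x_u}\,\Big|\,\text{past}\Big].$$

Thus $\Lambda_t^{-1}\exp(-\sum_{u\le t}\zeta_u)$ is a nonnegative supermartingale starting at $1$.

Let $u$ lie in stage $j'\le j$. On reports that are not large, $x_u^2/(1+x_u)\le2a_j^2(\gamma_{j'}R_u+1)$. On large reports, $x_u^2/(1+x_u)\le1+x_u$. Therefore

$$\zeta_u\le4a_j^2\gamma_{j'}+h_u .$$

Call $t$ *early* if $t<\tau$ and, when stage $j$ is simple, $t$ also precedes stage $j$. For a simple stage $j\ge2$, (6.1) gives

$$4na_j^2\gamma_{j-1}=\frac{n\eta_{j-1}^2}{16\,l\,\eta_{j-2}}\le\frac L{16}.$$

For a stage $J$ that is not simple, $4na_J^2\gamma_J=n\eta_{J-1}/(16l)\le L/8$. Before $\tau$, the $h_u$ sum to at most $1$ in each stage. So $\sum_{u\le t}\zeta_u\le L/8+J$ at every early $t$.

Let $E_j$ be the event that $\Lambda_t<\sqrt\delta$ at some early $t$. The maximal inequality for nonnegative supermartingales gives

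$$P_\pi(E_j)\le e^J\delta^{3/8}.$$

*Step 2: simple stages.* Let $T$ be the number of respondents before stage $j$, and let $\mathcal F_T$ be generated by their reports. Given $\mathcal F_T$, the designs of the stage are fixed and its reports are independent. In particular, the total $\bar h$ of the $h_t$ in the stage is known. On $\{\tau>T\}$,

$$\begin{aligned}P_\pi(D_j\mid\mathcal F_T)&\le\min(1,\bar h)\le2(1-e^{-\bar h})\\&\le2P_j(\text{stage }j\text{ contains a large report}\mid\mathcal F_T).\end{aligned}$$

On $D_j\setminus E_j$ we have $\tau>T$ and $\Lambda_T\ge\sqrt\delta$. Changing measure on $\mathcal F_T$ and using (6.4) gives $P_\pi(D_j\setminus E_j)\le2\sqrt\delta$.

*Step 3: a last stage that is not simple.* Sum the $h_t$ over stage $J$, stopping at its first large report, if any, and including that term. The $P_J$-expectation of this sum is the probability in (6.4). So the sum exceeds $1$ with $P_J$-probability at most $\delta$, and $P_J(D_J)\le2\delta$.

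On $D_J\setminus E_J$ we have $\Lambda_\tau\ge\Lambda_{\tau-1}/2\ge\sqrt\delta/2$. Changing measure at $\tau$ gives $P_\pi(D_J\setminus E_J)\le4\sqrt\delta$.

Summing over the stages,

$$P_\pi(\tau<\infty)\le J\big(4\sqrt\delta+e^J\delta^{3/8}\big).$$

Since $J\le2+\log_2\log_2(nk)$ and $\delta\le1/(nk)$, this is at most $1/8$ when $nk$ is large. □

Next we convert a bound on likelihood ratios into a bound on risk. Among the first $K\le k$ categories, choose $M$ disjoint blocks of size $m\ge2$. Let $b>0$ satisfy $Mb\le1/2$. For a choice $I=(I_1,\ldots,I_M)$ of one category from each block, put

$$\pi^I=(1-Mb)\,u_{\{1,\ldots,K\}}+b\sum_{j=1}^Me_{I_j}.$$

**Lemma 6.3.** *Suppose that $\Gamma\ge1$, $b\Gamma\le1/2$ and $24nb^2\Gamma\le\log m$. Suppose also that $P_{\pi^I}(\max_tR_t(I_j,\pi^I)>\Gamma)\le1/8$ for all $I$ and $j$. Then every estimator satisfies*

$$\max_IE_{\pi^I}\|\hat\pi-\pi^I\|_2^2\ge\frac{Mb^2}{16},\qquad\max_IE_{\pi^I}\|\hat\pi-\pi^I\|_1\ge\frac{Mb}8 .$$

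*Proof.* Fix $j$ and all coordinates of $I$ except $I_j$. The distribution $\pi^\circ=(\pi^I-be_{I_j})/(1-b)$ does not depend on $I_j$. For $I_j=i$, write $R_t=R_t(i,\pi^I)$ and $R_t^\circ=R_t(i,\pi^\circ)$. On the event $G=\{\max_tR_t\le\Gamma\}$,

$$R_t^\circ=\frac{(1-b)R_t}{1-bR_t}\le2\Gamma .$$

The likelihood ratio of $P_{\pi^I}$ to $P_{\pi^\circ}$ is $\Lambda=\prod_t(1+x_t)$, where $x_t=b(R_t^\circ-1)\ge-1/2$. We have

$$(1+x_t)^2\,1\{R_t^\circ\le2\Gamma\}\le1+2x_t+b^2(2\Gamma R_t^\circ+1).$$

Under $P_{\pi^\circ}$, the right side has conditional mean at most $1+3b^2\Gamma$. Hence $E_{\pi^\circ}[\Lambda^21_G]\le e^{3nb^2\Gamma}\le m^{1/8}$.

Let $\hat I_j$ maximize $\hat\pi$ over block $j$. By the Cauchy–Schwarz inequality,

$$P_{\pi^I}(\hat I_j=i)\le\tfrac18+m^{1/16}P_{\pi^\circ}(\hat I_j=i)^{1/2}.$$

The average of the right side over the block is at most $1/8+m^{-7/16}<7/8$. So $\hat I_j\ne I_j$ with probability at least $1/8$ when $I$ is uniform. On that event, the errors at $\hat I_j$ and $I_j$ have absolute values summing to at least $b$, and squares summing to at least $b^2/2$. Summing over the blocks proves the lemma. □

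We apply Lemma 6.3 twice.

*First application.* Let $K\in\{4s,k\}$, and take

$$m=2,\qquad M=\lfloor K/2\rfloor,\qquad\Gamma=\frac{2K}l,\qquad b=\min\Big\{\frac1{2K},\sqrt{\frac l{100nK}}\Big\}.$$

Each $\pi^I$ lies in $\Pi_s$ and gives mass at least $1/(2K)$ to each of the first $K$ categories. Since $\mu_t(i)=\pi_i^IR_t(i,\pi^I)$, a ratio above $\Gamma$ is a breach. It therefore has probability at most $\delta\le1/8$. The numerical conditions of the lemma also hold. The two choices of $K$ give

$$\mathcal M_2(r)\gtrsim\min(1/s,\ l/n),\qquad\mathcal M_1(r)\gtrsim\min\big(1,\sqrt{kl/n}\big). \tag{6.5}$$

If $nk<n_0$, both bounds exceed a universal positive constant, and the proof is complete.

*Second application.* Let $nk\ge n_0$. For a small universal $c\le1/256$, take

$$K=k,\qquad\Gamma=\frac{256}{l\eta_{r-1}},\qquad b=c\min(\eta_{r-1},\sigma\sqrt H),$$

with $M=\lfloor\min(k,1/b)/2\rfloor$ and $m=\lfloor k/M\rfloor\ge\max(2,kb)$. Then $b\Gamma\le1/2$. Each $\pi^I$ lies in $\Pi_{2s}$ and has full support, so Lemma 6.2 supplies the probability condition.

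Since $n\Gamma=256/\sigma^2$, it remains to check that $6144\,b^2/\sigma^2\le\log m$. If $b<c\sigma$, this holds for small $c$. Otherwise $k\sigma\le m/c$, and

$$b^2/\sigma^2\le c^2H\le c^2\log(2m/c)\le c^2\log_2(4/c)\,\log m,$$

which again suffices for small $c$.

If $\lambda=1$, then $\eta_{r-1}=1/s$. If $\lambda<1$, then $\sigma^2H\le2\sigma^2L\le2\eta_{r-1}^2$. In both cases $b\gtrsim\min(1/s,\sigma\sqrt H)$. Lemma 6.3 now gives

$$\mathcal M_2(r)\gtrsim\min(kb^2,b)\gtrsim\min\big(1/s,\ k\sigma^2,\ \sigma\sqrt H\big),$$

$$\mathcal M_1(r)\gtrsim\min(kb,1)\gtrsim\min(1,k\sigma).$$

Together with (6.5), these are the lower bounds in (4.5) and (4.6). □

### C. Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Discard the categories with $\pi_i=0$. Let

$$C=\mathrm{Cov}(e_X),\qquad B=\mathrm{Cov}(u_T),\qquad\Sigma=\mathrm{Cov}(u_S),\qquad q=\frac{s-l}{l(s-1)}.$$

The three matrices annihilate constant vectors. We take inverses on the space of zero-sum vectors, where $C$ is positive definite.

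Given $T$, the variable $X$ is uniform on $T$. So $C-B=E\,\mathrm{Cov}(e_X|T)$, and this matrix has trace $1-1/s$. The variance formula for simple random sampling gives $\mathrm{Cov}(u_S|T)=q\,\mathrm{Cov}(e_X|T)$. Hence

$$\Sigma=qC+(1-q)B .$$

Set $g(S)=C\Sigma^{-1}(u_S-\pi)$. By Bayes' rule, $E[u_S-\pi\mid X=i]=\Sigma e_i/\pi_i$. It follows that $E[g(S)\mid X=i]=Ce_i/\pi_i=e_i-\pi$. Also, $g$ has mean zero and covariance $C\Sigma^{-1}C$.

We next bound $B$. For $i\ne j$, let $\omega_{ij}=-\mathrm{Cov}(1\{i\in T\},1\{j\in T\})$, which is nonnegative by (4.7). Since $|T|$ is fixed, $\sum_{j\ne i}\omega_{ij}=\mathrm{Var}(1\{i\in T\})\le s\pi_i$. For any $f$ with $\sum_i\pi_if_i=0$,

$$s^2f'Bf=\frac12\sum_{i\ne j}\omega_{ij}(f_i-f_j)^2\le2s\sum_i\pi_if_i^2=2s\,f'Cf .$$

So the eigenvalues of $C^{-1/2}BC^{-1/2}$ lie in $[0,2/s]$.

Because $l\ge2$, we have $q\le(s-2)/(2s-2)$, and hence $(1-2q)/(1-q)\ge2/s$. Multiplying out shows that

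$$\frac1{q+(1-q)x}\le\frac{1-x}q\qquad\text{for }0\le x\le\frac{1-2q}{1-q}.$$

Applying this to each eigenvalue gives $C\Sigma^{-1}C\preceq(C-B)/q$. The trace of the right side is $(1-1/s)/q=V(s,l)$. □

*Proof of the upper bound in Theorem 4.2.* The design of Lemma 4.1 must be made safe against small errors in $\pi$, including errors at categories of probability zero.

Fix $\pi^0\in\Pi_s$ with support $\mathcal A$, and take $S$ and $g$ from the lemma at $\pi^0$. Let $\varepsilon>0$ satisfy $k\varepsilon^2<1/2$. Consider a design with two branches, in which the branch used is part of the report.

- With probability $1-\varepsilon$, the respondent reports a list. If $X\in\mathcal A$, the list is drawn from the law of $S$ given $X$ with probability $1-\varepsilon$, and from the marginal law of $S$ otherwise. If $X\notin\mathcal A$, it is drawn from the marginal law.
- With probability $\varepsilon$, the respondent reports a category outside $\mathcal A$ or a blank. Each $i\notin\mathcal A$ is reported with probability $\varepsilon^2+\frac121\{X=i\}$.

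Every possible report has positive probability under $\pi^0$. The posterior at $\pi^0$ is $(1-\varepsilon)u_S+\varepsilon\pi^0$ in the first branch and $\pi^0$ in the second. All its coordinates are strictly below $1/l$. By continuity, the design is $l$-diverse on a neighborhood of $\pi^0$.

Define

$$G(Z)=\pi^0+\frac{g(Z)\,1\{Z\text{ is a list}\}}{(1-\varepsilon)^2}+\sum_{i\notin\mathcal A}\frac2\varepsilon\big(1\{Z=i\}-\varepsilon^3\big)(e_i-\pi^0).$$

Under any $\pi$, the second term has mean $\sum_{i\in\mathcal A}\pi_i(e_i-\pi^0)$, and the third has mean $\sum_{i\notin\mathcal A}\pi_i(e_i-\pi^0)$. So $G$ is unbiased. By Minkowski's inequality,

$$\big(E_{\pi^0}\|G-\pi^0\|_2^2\big)^{1/2}\le\sqrt{V(s,l)/(1-\varepsilon)^3}+k\sqrt{8\varepsilon}.$$

Given $\varepsilon'>0$, choose $\varepsilon$ small. Each $\pi^0\in\Pi_s$ then has a relatively open neighborhood on which its design is $l$-diverse and $E_\pi\|G-\pi\|_2^2\le V(s,l)+\varepsilon'$. Finitely many of these neighborhoods cover $\Pi_s$. By the Lebesgue number lemma, there is $d>0$ such that every ball of radius $d$ in $\Pi_s$ lies in one of them.

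Let the first wave have $n_1$ respondents, where $n_1=o(n)$ and $n_1/\log(n/\delta_n)\to\infty$. Each reports one category, the true one being $s/l$ times as likely as any other. This design is invertible and is $l$-diverse throughout $\Pi_s$. Project its unbiased linear estimator onto $\Pi_s$. By Hoeffding's inequality, the result is within $d$ of $\pi$ except with probability $2ke^{-cn_1}=o(\delta_n/n)$, where $c>0$ does not depend on $\pi$ or $n$.

For the second wave, choose a neighborhood containing the $d$-ball around this estimate. Use its design and average its $G$. The survey is $(l,\delta_n)$-diverse for large $n$. The finitely many functions $G$ are bounded, so the risk is uniformly at most

$$\frac{V(s,l)+\varepsilon'}{n-n_1}+o(1/n).$$

Letting $\varepsilon'\to0$ proves the upper bound.

*Proof of the lower bound in Theorem 4.2.* Fix $\pi^*$ with all coordinates in $(0,1/s)$, which is possible because $k>s$. Put a smooth prior with finite Fisher information on a small compact neighborhood of $\pi^*$. Let this neighborhood have diameter $d$ and lie in the relative interior of $\Pi_s$.

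Fix $i$ and the direction $h=(e_i-\pi^*)/(1-\pi_i^*)$, so that $h_i=1$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for $\pi_i$ below by $1/(\bar I_n+I_0)$. Here $\bar I_n$ is the prior mean of the survey's Fisher information in direction $h$, and $I_0$ is the information of the prior in that direction.

For any sequential survey, the score is the sum of the martingale differences

$$\sum_j\frac{h_j\mu_t(j)}{\pi_j}=\frac{\mu_t(i)-\pi_i}{\pi_i(1-\pi_i)}+O(d).$$

The constant in $O(d)$ depends only on $\pi^*$. The variable $\mu_t(i)\in[0,1]$ has mean $\pi_i$ and exceeds $1/l$ with probability at most $\delta_n$. Its variance is therefore at most $\pi_i/l-\pi_i^2+\delta_n$. Hence

$$\frac{\bar I_n}n\le\frac{1-l\pi_i^*}{l\pi_i^*(1-\pi_i^*)^2}+O(d+\delta_n).$$

Sum the van Trees bounds over $i$. Let $n\to\infty$ and then $d\to0$, to obtain

$$\liminf_{n\to\infty}n\,\mathcal M_2(r_n)\ge\sum_i\frac{l\pi_i^*(1-\pi_i^*)^2}{1-l\pi_i^*}.$$

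As $\pi^*$ approaches the uniform distribution on $s$ categories, the right side tends to $l(1-1/s)^2/(1-l/s)=V(s,l)$. □

### D. Proof of Theorem 4.3

A $(\rho,\delta)$-close survey with $\rho\le1/4$ is $(2,\delta)$-diverse on $\Pi_4$. So the lower bounds follow from Theorem 4.1.

For the upper bounds, run the survey of Section 4.1 with $l=s=L$ and $\theta=\rho/9$. Since $l/s=1$, Lemma 6.1 applies to every $\pi$. Outside an event of probability $\delta/2$, all weights satisfy $v_i\ge\min(1,L\pi_i)$.

Consider a respondent whose weights satisfy this bound, and condition on the earlier reports and on $X$. Let $W=\sum_{i\in S}\pi_i/v_i$. The categories with $v_i=1$ contribute at most $1$ to $W$, and so does the true category. The remainder $W'$ is a sum of independent terms. The term for category $i$ is at most $1/L$ and is present with probability at most $v_i$. Using $e^x-1\le2x$ on $[0,1]$,

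$$Ee^{LW'}\le\exp\Big(\sum_iv_i\cdot\frac{2L\pi_i}{v_i}\Big)=e^{2L}.$$

So $P(W'>4)\le\delta^2$. Since $\delta/2+n\delta^2\le\delta$, all respondents have $W\le6$ with probability at least $1-\delta$. On that event, (4.1) gives, for every $Q$,

$$\mu_t(Q)\le(1+\theta)\big(\pi(Q)+6\theta\big)\le\pi(Q)+\rho .$$

Applying this to the complement of $Q$ gives the reverse inequality. The survey is therefore $(\rho,\delta)$-close.

The value of $\sigma^2$ at $l=s=L$ is at most $2L^2$ times its value at $l=2$, $s=4$. The risk bounds of Lemma 6.1, together with the bounded loss of the constant estimator, now give $C_\rho L^2\varphi_2$ and $C_\rho L^2\varphi_1$. □
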